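# Sharp Error Bounds for Models of Marginal Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drton and Richardson proved that a binary distribution lies in a bi-directed graph model exactly when its Möbius parameters factorize over connected sets. We prove a quantitative form of this theorem, valid for any list of marginal independences and any finite state spaces. If the factorizations hold up to an error $\epsilon$, then a distribution in the model, given in closed form, lies within total variation distance $O(\epsilon^{1/\alpha})$. For a graph, $\alpha$ is the independence number. For every value of $\alpha$ there is a binary bi-directed graph model in which the exponent is optimal. We also determine the best exponent up to a constant factor for trees and for connected graphs of bounded degree, and show that its worst value over all models on $n$ variables is asymptotic to $1/n$.

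## 1. Introduction

Graphs whose missing edges stand for marginal independences were studied by Cox and Wermuth (1993), mainly for Gaussian variables. For binary variables, Drton and Richardson (2008, Thm. 8) found a simple description of the resulting models in terms of certain marginal probabilities $q_A$, called Möbius parameters. A distribution belongs to the model of a bi-directed graph if and only if

$$q_D=q_{C_1}q_{C_2}\cdots q_{C_r}\tag{1}$$

for every vertex set $D$ with connected components $C_1,\dots,C_r$. Drton (2009) extended the result to arbitrary finite state spaces. Boege, Petrović and Sturmfels (2022) treated models given by simplicial complexes, and Ponce Carrión and Sullivant (2024) treated arbitrary lists of marginal independences.

These results assume that (1) holds exactly. Empirical distributions and the output of numerical fitting routines satisfy it only approximately. One would like to conclude that a distribution with small errors in (1) is close to the model. The obvious repair keeps the parameters of the connected sets and recomputes the others from (1), but this may produce negative cell probabilities.

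The following example shows that no other repair removes the difficulty. Let $Y$ be a fair bit, and let $R_1,R_2$ indicate events of small probability $t$, all three being independent. Place the variables

$$R_1,\quad R_1Y,\quad Y,\quad R_2(1-Y),\quad R_2$$

in this order around a bi-directed five-cycle. The independences of the graph are disturbed only when both rare events occur, so (1) holds up to $O(t^2)$. Nevertheless, as we show in §4, the distance to the model is of order $t$.

Our main result is that, for every marginal independence model,

$$\text{distance to the model}\;\le\;\text{constant}\times(\text{largest error in (1)})^{1/\alpha},$$

where $\alpha$ is the largest number of factors that occurs in (1). Zero error gives back the theorem of Drton and Richardson and the extensions just mentioned.

Definitions are collected in §2, and the main theorem is proved in §3. In §4 we show that its exponent is attained for every $\alpha$. In §5 we give a lower bound for all connected graphs and find the asymptotic worst case on $n$ variables. Trees and split graphs are the subject of §6. Earlier work and remaining questions are discussed in §7.

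## 2. Marginal independence and Möbius parameters

Let $X=(X_v\mid v\in V)$, where $|V|=n$ and $X_v$ takes values in $\{0,\dots,m_v-1\}$ with $m_v\ge2$. Let $\mathcal I$ be the set of cells. A *table* is a real array on $\mathcal I$ whose entries sum to one. The non-negative tables form the probability simplex $\Delta$. We write $p_A$ for the $A$-margin of a table $p$, and $p(x_A)$ for the entries of this margin. The norm $\|\cdot\|$ is half the $\ell^1$-norm.

The *Möbius parameters* of $p$ are the numbers $q_A(x_A)=p(x_A)$ for which no coordinate of $x_A$ is zero, with $q_\emptyset=1$. In the binary case $q_A=P(X_A=1)$, which is the definition of Drton and Richardson with the two labels exchanged. The parameters of non-empty sets are free coordinates on the space of tables. Substituting $1\{X_v=0\}=1-\sum_{j\ge1}1\{X_v=j\}$ shows that each entry of $p$ is a sum, with signs $\pm1$, of at most $|\mathcal I|$ Möbius parameters.

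Let $\mathcal L$ be a list of pairs $(A,B)$ of disjoint subsets of $V$. A table is *Markov* if $p_{A\cup B}=p_A\otimes p_B$ for all listed pairs. The *model* $\mathbf B$ consists of the Markov tables in $\Delta$.

A pair $(A,B)$ *splits* $D$ if $D\subseteq A\cup B$ and $D$ meets both $A$ and $B$. A non-empty set is *connected* if no listed pair splits it. Singletons are connected, and so is the union of two intersecting connected sets. Hence the maximal connected subsets of $D$, its *components*, form a partition $[D]$ of $D$.

A set is *stable* if all its components are singletons. Let $\alpha(D)$ be the largest size of a stable subset of $D$, and put $\alpha=\alpha(V)$. Every connected subset of $D$ lies in one component, so

$$\alpha(D)=\sum_{C\in[D]}\alpha(C).\tag{2}$$

**Example 1** (*Bi-directed graphs*). For a bi-directed graph $G$, list all pairs of disjoint sets with no edge between them. Then $\mathbf B$ is the bi-directed graph model of $G$, connectedness has its usual meaning, and $\alpha$ is the independence number of $G$.

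For $p\in\Delta$ define the *residual* and the *distance to the model* by

$$\rho(p)=\max_{D,\,x_D}\Big|q_D(x_D)-\prod_{C\in[D]}q_C(x_C)\Big|,\qquad d(p)=\min_{p^*\in\mathbf B}\|p-p^*\|.$$

Part (i) of the next lemma is the known exact characterization; see Ponce Carrión and Sullivant (2024, Cor. 3.12). We include a proof because we need it for tables with negative entries.

**Lemma 2.** *(i) A table is Markov if and only if*

$$q_D(x_D)=\prod_{C\in[D]}q_C(x_C)\quad\text{for all }D,\ x_D.\tag{3}$$

*In that case $p_D=\bigotimes_{C\in[D]}p_C$ for all $D$.*

*(ii) If $p\in\Delta$ and $\|p_{A\cup B}-p_A\otimes p_B\|\le\epsilon$ for all listed pairs, then $\rho(p)\le n\epsilon$.*

*Proof.* The equation for $(A,B)$ says that $q_D=q_{D\cap A}\,q_{D\cap B}$ for all $D\subseteq A\cup B$. For such $D$ we have $[D]=[D\cap A]\cup[D\cap B]$, so (3) implies the equation. Conversely, a set with several components is split by a listed pair. Induction on $|D|$ then gives the factorization of $p_D$, and hence (3).

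The same induction proves (ii). At most $n-1$ splits are needed, each contributes an error of at most $\epsilon$, and all factors lie in $[0,1]$. ∎

For $p\in\Delta$, let $\tilde p$ be the Markov table that has the same parameters as $p$ on connected sets. Then

$$|\tilde p(x)-p(x)|\le|\mathcal I|\,\rho(p),\qquad x\in\mathcal I.\tag{4}$$

**Definition 3.** The *error exponent* $\kappa$ of the model is the infimum of the numbers $k\ge1$ for which $d(p)=O(\rho(p)^{1/k})$ on $\Delta$.

Here and below, implied constants depend only on the model, including its state spaces. To prove $\kappa\ge k$, it suffices to find distributions with $\rho=O(t^k)$ and $d\ge ct$ as $t\to0$, for some $c>0$.

The error exponent cannot decrease when levels are added to the variables, or when one passes from an induced subgraph to the whole graph. Indeed, giving the new levels probability zero and setting the new variables to $0$ leaves $\rho$ unchanged. Merging the new levels into level $0$ and dropping the new variables maps the larger model into the smaller one without increasing distances.

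## 3. Approximate Möbius constraints

We remove the negative entries of $\tilde p$ by resampling the variables in a random set $Z$. This set should usually be empty, should equal $V$ as often as possible, and must itself obey the model. Selecting vertices independently at rate $\delta$ gives only $P(Z=V)=\delta^n$. The following choice does better.

**Proposition 4.** *For $0\le\delta\le1$ there is a random set $Z\subseteq V$ with*

$$P(A\subseteq Z)=z_A:=(2n)^{-|A|}\delta^{\alpha(A)},\qquad A\subseteq V.$$

*For every listed pair $(A,B)$, the sets $Z\cap A$ and $Z\cap B$ are independent.*

*Proof.* By (2) and Lemma 2, the binary table with Möbius parameters $z_A$ is Markov. Since $\alpha(\cdot)$ is increasing, $z_B\le(2n)^{-|B\setminus A|}z_A$ for $B\supseteq A$. The entry of the table at the indicator vector $1_A$ is therefore

$$\sum_{B\supseteq A}(-1)^{|B\setminus A|}z_B\;\ge\; z_A\Big\{2-\Big(1+\frac1{2n}\Big)^n\Big\}\;\ge\; z_A(2-\sqrt e)\;\ge\;0.\qquad∎$$

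Writing $\mathrm{unif}_A$ for the uniform distribution of $X_A$, define a linear operator on tables by

$$T_\delta g=\sum_{A\subseteq V}P(Z=A)\;\mathrm{unif}_A\otimes g_{V\setminus A}.$$

**Lemma 5.** *(i) The $D$-margin of $T_\delta g$ depends on $g$ only through $g_D$. If $g$ is Markov, so is $T_\delta g$.*

*(ii) Suppose that $g\ge f-\gamma$ entrywise, where $f$ is a non-negative array and $\gamma\ge0$. Then*

$$T_\delta g\;\ge\;(1-\delta)f+\frac{\delta^\alpha}{(2n)^n|\mathcal I|}-\gamma .$$

*Proof.* We have

$$(T_\delta g)_D=\sum_{E\subseteq D}P(Z\cap D=E)\;\mathrm{unif}_E\otimes g_{D\setminus E}.$$

Suppose that $g$ is Markov and $D=A\cup B$ for a listed pair. Then each term factorizes into an $A$-part and a $B$-part, and the sums over $E\cap A$ and $E\cap B$ separate. This proves (i).

For (ii), the table $\mathrm{unif}_A\otimes g_{V\setminus A}$ equals $g$ when $A=\emptyset$, and has all entries $1/|\mathcal I|$ when $A=V$. In every case its entries are averages of entries of $g$, so they are at least $-\gamma$. It remains to note that $P(Z=V)=(2n)^{-n}\delta^\alpha$ and $P(Z\neq\emptyset)\le\sum_v z_{\{v\}}\le\delta$. ∎

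**Theorem 6.** *Let $p\in\Delta$ and $\epsilon\ge\rho(p)$, and put*

$$\delta=\big\{2(2n)^n|\mathcal I|^2\,\epsilon\big\}^{1/\alpha}.$$

*If $\delta\le1$, then $p^*=T_\delta\tilde p$ belongs to $\mathbf B$ and*

$$p^*(x)\ge(1-\delta)\,p(x)+\epsilon\qquad\text{for all }x\in\mathcal I.\tag{5}$$

*Moreover, every $p\in\Delta$ satisfies*

$$\frac{\rho(p)}{\alpha+1}\;\le\; d(p)\;\le\;\big\{2(2n)^n|\mathcal I|^2\rho(p)\big\}^{1/\alpha}.\tag{6}$$

*In particular, $\kappa\le\alpha$.*

*Proof.* The table $p^*$ is Markov by Lemma 5(i). By (4) we may apply Lemma 5(ii) with $f=p$ and $\gamma=|\mathcal I|\epsilon$. This gives

$$p^*\ge(1-\delta)p+2|\mathcal I|\epsilon-|\mathcal I|\epsilon,$$

which proves (5) and shows that $p^*\in\mathbf B$.

From (5), $\|p-p^*\|=\sum_x\{p(x)-p^*(x)\}_+\le\delta$. Taking $\epsilon=\rho(p)$ yields the upper bound in (6), which is trivial if $\delta>1$.

For the lower bound, the Möbius parameters of $p$ differ from those of a nearest point of $\mathbf B$ by at most $d(p)$. A product in (3) has at most $\alpha$ factors, all in $[0,1]$. ∎

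**Remark 7.** For conclusion (5), the exponent $1/\alpha$ is optimal in *every* model. Let $p$ be the point mass at the zero cell, and let $p^*\in\mathbf B$ satisfy (5) for some $\delta$. Then $P^*(X_v\ne0)\le\delta$ for all $v$. The variables in a largest stable set are mutually independent, so $\epsilon\le p^*(1,\dots,1)\le\delta^\alpha$.

Because (5) holds cell by cell, it also controls likelihoods.

**Corollary 8.** *Let $p$ be the empirical distribution of $N$ observations, and compute $\delta$ from $\epsilon=\rho(p)$. If $\delta<1$, the deviance of $\mathbf B$ against the saturated model is at most $-2N\log(1-\delta)$.*

*Proof.* The deviance is at most $2N\sum_xp(x)\log\{p(x)/p^*(x)\}$. Apply (5). ∎

The construction commutes with every permutation of the variables that preserves the list and the state spaces. Thus $p^*$ inherits any such symmetry of $p$, which covers the symmetry restrictions of Drton and Richardson (2008, §7).

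## 4. Sharpness of the exponent

Remark 7 uses the requirement that every cell of $p^*$ have probability at least $\epsilon$. We now show that the exponent can be forced even when any point of the model is accepted. For $\alpha=1$ there is nothing to prove.

**Theorem 9.** *For every $k\ge2$ there is a bi-directed graph with independence number $k$ whose model has $\kappa=k$, for binary variables and for all larger state spaces.*

*Proof.* The vertices are $h_1,\dots,h_{k-1}$, then $a_1,\dots,a_k$, and $r_{ij}$ for distinct $i,j\in\{1,\dots,k\}$. Let $H=\{h_1,\dots,h_{k-1}\}$. The edges are as follows:

- the vertices of $H$ are adjacent to each other and to every $a_j$;
- $r_{ij}\leftrightarrow a_j$;
- $r_{ij}\leftrightarrow r_{i'j'}$ whenever $i\ne i'$.

Say that $a_j$ and the $r_{ij}$ have *type* $j$. Vertices of the same type are adjacent, so a stable set avoiding $H$ has at most $k$ elements. A stable set meeting $H$ consists of one vertex of $H$ and at most $k-1$ vertices $r_{ij}$ with a common first index. As $\{a_1,\dots,a_k\}$ is stable, $\alpha=k$. By Theorem 6, it remains to show that $\kappa\ge k$ for binary variables.

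Let $(Y_1,\dots,Y_k)$ be uniform on the binary vectors with an odd number of zeros. Any $k-1$ of its coordinates are independent fair bits. Let $R_1,\dots,R_k$ be independent Bernoulli($t$) variables, independent of $Y$. Define $p$ by

$$X_{h_j}=Y_j,\qquad X_{a_j}=R_jY_j,\qquad X_{r_{ij}}=R_j .$$

We first bound the residual. Disjoint sets $A,B$ with no edge between them have no type in common. If $A$ meets $H$, then $B$ contains only vertices $r_{ij}$, and $X_A,X_B$ are exactly independent. If neither set meets $H$, then $X_A$ and $X_B$ are functions of disjoint collections of the pairs $(R_j,R_jY_j)$. Given any value of $R$ other than $(1,\dots,1)$, these pairs are distributed as if all the $Y_j$ were independent. Their joint law is therefore within $t^k$ of a product law. Lemma 2(ii) gives $\rho(p)=O(t^k)$.

Now let $p^*\in\mathbf B$ satisfy $\|p^*-p\|=\eta t$ with $\eta\le1/4$. Then $P^*(X_{a_j}=1)\ge t/4$, and $P^*(X_v=1)\le2t$ for all $v\notin H$. The event $E=\{X_{a_1}=\dots=X_{a_k}=1\}$ has $P^*(E)\ge(t/4)^k$.

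Regard $Y_1,\dots,Y_k$ as functions of $X_H$, with $Y_k$ determined by parity. At least one of them is always zero. Hence $E$ is covered by the $k^2$ events

$$\{X_{a_j}=1,\ X_{r_{ij}}=0\}\cap\bigcap_{l\ne j}\{X_{a_l}=1\},\qquad i\neq j,$$

$$\{X_{a_i}=1,\ Y_i=0\}\cap\bigcap_{j\ne i}\{X_{r_{ij}}=1\},\qquad 1\le i\le k.$$

Each is an intersection of $k$ events that depend on pairwise non-adjacent vertex sets, and these $k$ events are independent under $p^*$. The first of them has probability zero under $p$, and hence at most $\eta t$ under $p^*$. It follows that

$$(t/4)^k\le k^2\,\eta t\,(2t)^{k-1}.$$

Thus $d(p)\ge 8^{-k}k^{-2}\,t$. ∎

**Example 10** (*Five-cycle*). For $k=2$ the graph is the five-cycle and $p$ is the distribution of §1. The error exponent of this graph is exactly $2$.

## 5. Lower bounds from signed tables

Further lower bounds come from Markov tables that are negative only where $k$ rare events coincide. In this section all variables are binary. The lower bounds carry over to larger state spaces, as noted in §2.

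Let $S$ be a stable set of size $k\ge2$, and put $W=V\setminus S$. Call $B\subseteq W$ *light* if no component of $S\cup B$ contains two vertices of $S$.

**Lemma 11.** *For each $U\subseteq S$ let $\pi^U$ be a table on $\{0,1\}^W$, and denote its Möbius parameter for $B\subseteq W$ by $c_{U\cup B}$. Suppose that:*

*(a) the numbers $c_D$ satisfy (3);*

*(b) for $U\ne S$ the table $\pi^U$ is non-negative, and every $\pi^{U'}$ with $U'\supseteq U$ vanishes wherever $\pi^U$ does;*

*(c) $\pi^S$ has a negative entry;*

*(d) every $B$ that is not light has a light subset $B'$ with $c_{S\cup B'}=c_{S\cup B}=0$.*

*Then $\kappa\ge k$.*

*Proof.* By (a), the table $g$ with parameters $t^{|D\cap S|}c_D$ is Markov. Inclusion–exclusion gives

$$g(1_U,x_W)=\sum_{U\subseteq U'\subseteq S}(-1)^{|U'\setminus U|}\,t^{|U'|}\,\pi^{U'}(x_W).$$

By (b), this is non-negative for $U\ne S$ and small $t$. The remaining slice is $t^k\pi^S$. Replacing it by $t^k\,\mathrm{unif}_W$ gives $p\in\Delta$ with $\|p-g\|=O(t^k)$, and hence $\rho(p)=O(t^k)$.

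Let $p^*\in\mathbf B$ have parameters $q^*$, and suppose that $\|p^*-g\|=\eta t$ with $\eta\le1$. Every set $C$ with $|C\cap S|\le1$ then satisfies $q_C^*=t^{|C\cap S|}\{c_C+O(\eta)\}$. Multiplying over components, we obtain

$$q^*_{S\cup B}=t^k\{c_{S\cup B}+O(\eta)\}\tag{7}$$

for all light $B$. If $B$ is not light, (d) gives $0\le q^*_{S\cup B}\le q^*_{S\cup B'}=O(\eta t^k)$, so (7) holds again.

Möbius inversion now shows that $p^*(1_S,\cdot)=t^k\{\pi^S+O(\eta)\}$. By (c), $\eta$ is at least a positive constant $\eta_0$. Therefore $d(p)\ge\eta_0t-O(t^k)$. ∎

Our first application uses the signed measures of Shearer (1985), which arise in connection with the Lovász Local Lemma.

**Theorem 12.** *If a connected bi-directed graph $G$ has $k$ vertices at pairwise distance at least four, then $\kappa\ge k$.*

*Proof.* We may assume that $k\ge2$. Let $S$ be the set of these vertices. For $U\subseteq S$, let $\Gamma_U$ be the graph induced by $G$ on $W$, with further edges that make the neighbourhood of each $u\in U$ complete. The graph $\Gamma=\Gamma_S$ is connected. For $E\subseteq W$ put

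$$\Phi_E(a)=\sum_{B\subseteq E,\ B\text{ stable in }\Gamma}(-a)^{|B|}.$$

We first recall why there is an $a>0$ with

$$\Phi_W(a)<0<\Phi_E(a)\qquad\text{for all }E\subsetneq W;\tag{8}$$

compare Scott and Sokal (2005). Let $a_0$ be the least positive zero of any $\Phi_E$. Then all $\Phi_E(a_0)$ are non-negative. Take $E$ minimal with $\Phi_E(a_0)=0$. If $E\ne W$, some $v\notin E$ has a neighbour in $E$. Writing $\Gamma(v)$ for the set of neighbours of $v$, we get

$$\Phi_{E\cup\{v\}}(a_0)=\Phi_E(a_0)-a_0\,\Phi_{E\setminus\Gamma(v)}(a_0)<0,$$

a contradiction. So $\Phi_W$ is the only one of the polynomials that vanishes at $a_0$. Its derivative there is $-\sum_v\Phi_{W\setminus(\Gamma(v)\cup\{v\})}(a_0)<0$. Hence (8) holds for $a$ slightly larger than $a_0$.

Fix this $a$ and a small $b>0$. Let $a_v(U)=b$ if $v$ has a neighbour in $S\setminus U$, and $a_v(U)=a$ otherwise. Define $\pi^U$ by

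$$c_{U\cup B}=\begin{cases}\prod_{v\in B}a_v(U)&\text{if $B$ is stable in }\Gamma_U,\\0&\text{otherwise.}\end{cases}$$

Each $v\in W$ has at most one neighbour in $S$. The set $B$ is stable in $\Gamma_U$ exactly when each component of $U\cup B$ contains at most one vertex of $B$. Moreover, $a_v(U)$ depends only on the component containing $v$. This gives (a).

The entry $\pi^U(1_B)$ is zero unless $B$ is stable in $\Gamma_U$. In that case it equals

$$\prod_{v\in B}a_v(U)\;\sum_{B'}\;\prod_{v\in B'}\{-a_v(U)\},$$

where $B'$ ranges over the subsets of $W\setminus B$ for which $B\cup B'$ is stable in $\Gamma_U$. As $b\to0$, the sum tends to $\Phi_E(a)$ for a set $E$ containing no neighbour of $S\setminus U$. If $U\neq S$, then $E\ne W$, and the limit is positive by (8). For small $b$, the table $\pi^U$ is thus positive exactly on the stable sets of $\Gamma_U$. This gives (b).

Condition (c) holds because $\pi^S(0)=\Phi_W(a)$. Finally, stable sets of $\Gamma$ are light, and any other $B$ contains an edge $B'$ of $\Gamma$. The two-element set $B'$ is light by the distance assumption, which gives (d). ∎

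**Corollary 13.** *A connected graph on $n$ vertices with maximum degree $m$ satisfies $n/(1+m+m^2+m^3)\le\kappa\le n$. The bi-directed chain on $n$ vertices satisfies $\lceil n/4\rceil\le\kappa\le\lceil n/2\rceil$.*

*Proof.* Choose vertices at pairwise distance at least four greedily; in the chain, take every fourth vertex. Apply Theorems 6 and 12. ∎

**Corollary 14.** *For every $\gamma>0$, it is NP-hard to approximate the error exponent of a binary bi-directed graph model within a factor $n^{1-\gamma}$.*

*Proof.* Zuckerman (2007) proved this hardness of approximation for the independence number. Given a graph $F$ with independence number $k$, replace each vertex $v$ by an edge $s_v\leftrightarrow a_v$. Join two such pairs completely when the original vertices are adjacent, and add one vertex adjacent to all the $a_v$.

The new graph has independence number $k+1$. It contains an induced tree with $k$ leaves at pairwise distance four. Hence $k\le\kappa\le k+1$. ∎

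For general lists, the bound $\kappa\le n$ from Theorem 6 is asymptotically exact.

**Theorem 15.** *The largest error exponent of a marginal independence model on $n$ binary variables lies between $n-2\lceil\log_2n\rceil$ and $n$.*

*Proof.* Put $l=\lceil\log_2n\rceil$ and $k=n-2l$. We may assume that $k\ge2$, which implies $l\ge2$. Let $|S|=k$, and let $W$ consist of $l$ disjoint two-element *blocks*. A *transversal* contains exactly one vertex of each block. Choose distinct transversals $E_u$, $u\in S$. The model requires

$$X_u\perp\!\!\!\perp X_{(S\setminus\{u\})\cup B}$$

whenever $u\in S$ and $B$ is a block or a transversal other than $E_u$. Then $S$ is stable. Blocks and subsets of transversals are light.

Let $\pi^\emptyset$ put mass $(k-\frac12)\gamma$ on the zero vector and mass $k\gamma$ on $1_B$ for each non-empty subset $B$ of a transversal, with $\gamma>0$ chosen to normalize. Let $\sigma_u(1_B)=(-1)^{|B|}$ for $B\subseteq E_u$, and let $\sigma_u$ vanish elsewhere. Set

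$$\pi^U=\pi^\emptyset-\gamma\sum_{u\in U}\sigma_u .$$

The only non-zero Möbius parameter of $\sigma_u$ is that of $E_u$. Adding $u$ to $U$ therefore leaves $c_{U\cup B}$ unchanged unless $B=E_u$. So the table with parameters $c_D$ satisfies the listed equations, and (a) follows from Lemma 2.

Every $\pi^U$ is supported on subsets of transversals, and for $U\ne S$ it is positive on all of them. This gives (b). Since $\pi^S(0)=-\gamma/2$, condition (c) holds. A set that is not light contains a block, which gives (d). ∎

## 6. Trees and split graphs

Some large stable sets contribute little to the error exponent. A vertex is *simplicial* if its neighbours are pairwise adjacent. Let $S$ be a stable set of simplicial vertices of $G$, with $W=V\setminus S$ non-empty. Let $\mu$ be the largest $k$ for which there are $y_1,\dots,y_k\in W$ and $u_1,\dots,u_k\in S$ with $y_j\leftrightarrow u_l$ if and only if $j=l$.

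**Theorem 16.** *For all finite state spaces, $\kappa\le\alpha(W)+\mu$.*

*Proof.* Write $\rho=\rho(p)=\eta^{\alpha(W)+\mu}$, where we may assume that $\eta$ is positive and small. Let $\omega=\bigotimes_{u\in S}p_u$. For $A\subseteq W$, let $N(A)$ be its set of neighbours in $S$.

Suppose that $N(A)\subseteq J\subseteq S$. Since the vertices of $S$ are simplicial, the components of $A\cup J$ are the sets $C\cup N(C)$ for $C\in[A]$, together with the single vertices of $J\setminus N(A)$. By (4) and Lemma 2(i),

$$p(x_A,s_J)=\omega(s_{J\setminus N(A)})\prod_{C\in[A]}p(x_C,s_{N(C)})+O(\rho).\tag{9}$$

For a value $s$ of $X_S$, put

$$L=L(s)=\{y\in W:\ \omega(s_{N(y)})\ge\eta\}.$$

Take a minimal subset of $L$ with the same neighbours in $S$ as $L$. Each of its members has a neighbour in $S$ shared with no other member, so it has at most $\mu$ elements. Consequently

$$\omega(s_{N(L)})\ge\eta^\mu.\tag{10}$$

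Let $\pi^s$ be the Markov table for the induced subgraph $G_W$ whose parameter on a connected set $C$ is $p(x_C,s_{N(C)})/\omega(s_{N(C)})$ if $C\subseteq L$, and zero otherwise. Its $A$-margin depends on $s$ only through $s_{N(A)}$. It vanishes on cells with $x_{W\setminus L}\neq0$.

Take $J=N(L)$ in (9), divide by $\omega(s_J)$, and use (10). This shows that the $L$-margin of $\pi^s$ is within $O(\eta^{\alpha(W)})$ of the non-negative array $p(x_L,s_J)/\omega(s_J)$. All entries of $\pi^s$ are therefore at least $-O(\eta^{\alpha(W)})$.

Apply Lemma 5 to $G_W$, with $f=0$ and $\delta$ a sufficiently large constant multiple of $\eta$, the same for all $s$. Each $T_\delta\pi^s$ is then a Markov distribution whose $A$-margin depends only on $s_{N(A)}$. Put

$$p^*(x_W,s)=\omega(s)\,(T_\delta\pi^s)(x_W).$$

Every margin $p^*_{A\cup S}$ factorizes over the components of $A\cup S$. Summing out variables in $S$ gives the required factorization for all other sets, so $p^*\in\mathbf B$.

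It remains to bound the distance. We have $\|T_\delta\pi^s-\pi^s\|=O(\eta)$. If $A\subseteq L(s)$, then (9) with $J=S$ shows that the Möbius parameters for $A$ of the arrays $\omega(s)\pi^s$ and $p(\cdot,s)$ differ by $O(\rho)$. If $A\not\subseteq L(s)$, then $\omega(s)<\eta$. The first parameter is then zero, and the second is at most $p_S(s)=\omega(s)+O(\rho)=O(\eta)$. Hence $\|p^*-p\|=O(\eta)$. ∎

**Corollary 17.** *A tree with $m\ge1$ vertices of degree at least two satisfies $m/4\le\kappa\le2m$.*

*Proof.* For the upper bound, let $S$ be the set of leaves. For the lower bound, root the tree at a leaf. At least $m/4$ of the non-leaves have the same depth modulo four. Choose one child of each. These children are at pairwise distance at least four, and Theorem 12 applies. ∎

If $W$ is complete, then $G$ is called a *split graph*. In this case Theorem 16 is almost exact.

**Theorem 18.** *Let $G$ be a split graph with $\mu\ge3$, and let every variable have at least $2^{\mu^2}$ levels. Then $\mu\le\kappa\le\mu+1$.*

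*Proof.* The upper bound is Theorem 16. For the lower bound, put $k=\mu$ and pass to the subgraph induced by the $y_j$ and $u_j$. Think of $X_{u_j}$ as a question put to respondent $j$, and of $X_{y_j}$ as the answer.

Attach $k$ unknown bits to each two-element subset of $\{1,\dots,k\}$. Equation $j$ requires the sum of all bits attached to subsets containing $j$ to be odd if $j=1$, and even otherwise. Each bit occurs in two equations, so the $k$ equations are inconsistent. Any $k-1$ of them are consistent.

The questions are independent. Each equals $*$ with probability $t$, and otherwise names a uniformly chosen bit. Let $U$ be the set of respondents who are asked $*$. If $|U|<k$, draw the bits uniformly from the solutions of the equations in $U$. A respondent $j\in U$ reports all bits in equation $j$, and every other respondent reports the named bit. If $|U|=k$, the answers are arbitrary. This defines $p$, and it uses at most $2^{k^2}$ levels per variable.

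Suppose that $j,l\notin U$ are distinct. The respondents other than $j$ name at most $k-1$ bits, so some bit attached to $\{j,l\}$ appears in none of their answers. This bit occurs in equation $j$ and in no equation of $U$. Changing question $j$ to $*$ therefore does not affect the law of the other answers. Neither does changing the bit that it names.

It follows that, except when all questions are $*$, the conditional law of any set of answers depends only on the corresponding questions. The exception has probability $t^k$, so Lemma 2(ii) gives $\rho(p)=O(t^k)$.

Let $p^*\in\mathbf B$ satisfy $\|p^*-p\|=\eta t$ with $\eta$ small. Under $p^*$ the questions are independent and all their combinations have positive probability. The conditional law of any set of answers depends only on the corresponding questions, now without exception. Each combination with exactly one $*$ has probability of order $t$. Comparing with $p$ on these combinations, we find that each of the following holds with conditional probability $1-O(\eta)$, whatever the remaining questions are:

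1. If $j$ is asked $*$, the answer satisfies equation $j$.
2. If $j$ is asked $*$ and $l$ is asked for a bit in equation $j$, they report the same value for it.

Consider a bit attached to $\{j,j'\}$, and a third respondent $l$ who is asked for it. Applying the second statement twice shows that $j$ and $j'$, when both are asked $*$, agree on this bit with probability $1-O(\eta)$. This conclusion concerns only $j$ and $j'$, so it remains true when every respondent is asked $*$.

In that case the answers define a common solution of all $k$ equations with probability $1-O(\eta)$. No solution exists, so $\eta$ is bounded away from zero. ∎

**Example 19** (*One question per respondent*). If $G$ consists of just the $2k$ vertices used in this proof, then $\alpha=k$. For $k\ge3$ and sufficiently large state spaces, Theorems 6 and 18 give $\kappa=k$ exactly.

## 7. Related work and discussion

That $\kappa$ is finite follows from the Łojasiewicz inequality. General effective versions, such as that of Basu and Mohammad-Nezhad (2022), give bounds that are exponential in the number of unknowns, which here is the number of cells. The bound in Theorem 6 is at most the number of variables and does not depend on the state spaces. The variety defined by (3) is smooth (Ponce Carrión and Sullivant, 2024, Thm. 3.23), and (4) shows that exponents above one are due entirely to non-negativity.

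The strategy of correcting the violated coefficients and then adding noise to restore non-negativity comes from work on $k$-wise independence; see Alon, Goldreich and Mansour (2003), Alon et al. (2007), and Rubinfeld and Xie (2013). There the one-dimensional margins are prescribed and the constraints are linear, so one can mix with a product distribution. The models considered here are generally not convex. The random set of Proposition 4 takes the place of that mixture.

The graph in Example 19 encodes the no-signalling conditions of a multi-player game. Buhrman, Fehr and Schaffner (2014) proved robustness results for a fixed question distribution of full support. The three-player anticorrelation game of Arnon-Friedman, Renner and Vidick (2016) shows that one omitted combination of questions can hide an inconsistency; see also Lancien and Winter (2016). Our lower bounds build on this phenomenon, with the omitted combination replaced by a coincidence of independent rare events. The parity equations in Theorem 18 are those of Tseitin (1968), and cross-checking answers is a standard device in multi-prover interactive proofs.

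We have not found a formula for the error exponent of an arbitrary graph. By Corollary 14, no such formula can be evaluated in polynomial time unless P = NP. It would also be of interest to find the largest exponent among bi-directed graphs on $n$ vertices. Applied to a star with every edge subdivided once, Theorem 12 shows that it is at least $\lfloor(n-1)/2\rfloor$, about half the value for general lists.

## References

Alon, N., Andoni, A., Kaufman, T., Matulef, K., Rubinfeld, R. and Xie, N. (2007). Testing $k$-wise and almost $k$-wise independence. *Proc. 39th ACM Symposium on Theory of Computing*, 496–505.

Alon, N., Goldreich, O. and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.* 88, 107–110.

Arnon-Friedman, R., Renner, R. and Vidick, T. (2016). Non-signalling parallel repetition using de Finetti reductions. *IEEE Trans. Inform. Theory* 62. arXiv:1411.1582.

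Basu, S. and Mohammad-Nezhad, A. (2022). Improved effective Łojasiewicz inequality and applications. arXiv:2211.10034.

Boege, T., Petrović, S. and Sturmfels, B. (2022). Marginal independence models. *Proc. ISSAC 2022*. arXiv:2112.10287.

Buhrman, H., Fehr, S. and Schaffner, C. (2014). On the parallel repetition of multi-player games: the no-signaling case. *Proc. TQC 2014*. arXiv:1312.7455.

Cox, D. R. and Wermuth, N. (1993). Linear dependencies represented by chain graphs. *Statist. Sci.* 8, 204–218.

Drton, M. (2009). Discrete chain graph models. *Bernoulli* 15, 736–753.

Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. *J. R. Stat. Soc. B* 70, 287–309. Numbering as in arXiv:0707.3794.

Lancien, C. and Winter, A. (2016). Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction. *Chicago J. Theoret. Comput. Sci.* arXiv:1506.07002.

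Ponce Carrión, F. and Sullivant, S. (2024). Marginal independence and partial set partitions. arXiv:2402.16292.

Rubinfeld, R. and Xie, N. (2013). Robust characterizations of $k$-wise independence over product spaces and related testing results. *Random Structures Algorithms* 43, 265–312.

Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118, 1151–1261.

Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica* 5, 241–245.

Tseitin, G. S. (1968). On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 115–125.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.* 3, 103–128.
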